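# Asymptotic Bayes risk of semi-supervised learning with adaptive uncertain labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner holds a pool of samples from a Gaussian mixture and buys uncertain labels, one after the other, from annotators of different reliabilities and prices. We compute the smallest classification error that any such learner can reach with a given budget, when the dimension is proportional to the size of the pool. The result covers any number of classes and tasks, repeated labeling, and first-order phase transitions.

## I. Introduction

The Bayes risk of semi-supervised learning on large Gaussian mixtures is known when the labeled samples are drawn at random [2], [3]. Léger and Couillet [1] extended the formula to uncertain labels. They observed that a binary label which is correct with probability $(1+\varepsilon)/2$ is worth about $\varepsilon^2$ exact labels, so that quality can be traded for quantity.

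A learner who pays for labels has more freedom. It can choose the sample and the annotator, read the answer, and ask for a second opinion [4]. The labels then depend on the whole data matrix, and the independence behind the known formulas is lost.

Several works treat adaptive labeling in high dimension. Cui, Saglietti and Zdeborová [5] predict bounds for the perceptron by the replica method. Kolossov, Montanari and Tandon [6] analyze selection by a fixed surrogate model, and Cui and Lu [7] analyze two-stage empirical risk minimization. Cui, Mignacco and Mori [8] optimize within a class of online margin-based rules. None of these results identifies the optimum over all adaptive learners.

Many classes bring a further difficulty. The fixed-point equations become matrix-valued and can have several stable solutions [9]. A few labels may then move the posterior from one solution to another, and one has to determine when this happens.

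This article has two objectives:

- Determine the optimal risk over all adaptive labeling policies, with no limit on computation and no uniqueness assumption on the fixed point.
- Deduce what an uncertain label is worth when it is well used.

Section II presents the model and Section III states the theorem. Section IV contains the proof, and Section V gives two applications.

## II. Model and Main Objective

**Assumption 1 (On the data distribution).** Vectors $a_1,\dots,a_K\in\mathbb R^r$ are fixed and known. The unknown matrix $M\in\mathbb R^{p\times r}$ has i.i.d. $\mathcal N(0,1/p)$ entries. Each sample has a class $y_i$ and an observed vector $d_i$ of pre-estimated probabilities. The pairs $(y_i,d_i)$ are i.i.d. and independent of $M$, the $d_i$ take finitely many values, and $\mathbb P(y_i=k\mid d_i)=d_{ik}$. The columns of $X\in\mathbb R^{p\times n}$ are
$$x_i=Mu_i+z_i,\qquad u_i=a_{y_i},$$
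with independent standard Gaussian vectors $z_i$.

The class means $Ma_k$ can thus have any limiting Gram matrix. Multi-task models are included: each task has its own classes, and $d_i$ vanishes outside the task of sample $i$.

**Assumption 2 (Growth rate).** As $n\to\infty$, $n/p\to c\in(0,\infty)$.

There are finitely many annotators. When asked about sample $i$, annotator $\alpha$ charges $\pi_\alpha>0$ and returns an answer $b$ from a finite set with probability $W_\alpha(b\mid y_i)$, using fresh randomness. Annotator $0$ is an expert who returns $y_i$. Its price may be arbitrarily high.

A *policy* chooses each sample and annotator as a function of $X$, the $d_i$, the earlier answers and independent randomness. It may query a sample many times, and it spends at most $\eta n$. It then classifies a new sample drawn as in Assumption 1. Our objective is the limit of
$$E_n(\eta)=\inf_{\text{policy, classifier}}\mathbb P(\hat y_{\rm new}\ne y_{\rm new}).$$

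**Assumption 3 (On the budget).** Let $\pi_*$ be the lowest price of an annotator whose matrix $W_\alpha$ has a zero entry. Call classes $k\ne l$ *confusable* if $\mathbb P(d_{ik}d_{il}>0)>0$. For every confusable pair, $0<\eta<\pi_*\,\mathbb P(d_{ik}d_{il}>0)$.

If only the expert can rule out a class, this says that the learner cannot send the whole pool to the expert.

## III. Main Results

The limit is described by a single sample. Let $m$ be its posterior probability vector. Write $\bar u(m)$ and $\Lambda(m)$ for the mean and covariance of $u=a_y$ when $y\sim m$, and $H(m)$ for the entropy. If $m$ has law $\rho$, let $R(\rho)$, $\Lambda(\rho)$ and $H(\rho)$ be the averages of $\bar u\bar u^\top$, $\Lambda$ and $H$. Let $\rho_0$ be the law of $d_i$.

The law $\rho$ can be refined in three ways.

- For a matrix $\Delta\succeq0$, the law $\rho P_\Delta$ is that of the posterior after observing $\Delta u+\Delta^{1/2}z$, with $z$ standard Gaussian.
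- An *annotation step* draws a decision tree of bounded depth, with a law depending on $m$. The tree says which annotator to ask next, or when to stop. The step updates the posterior, and its cost is the expected price paid.
- The law $\rho\oplus h$ is obtained by revealing $y$ with probability $h$.

With $D=\mathbb E\,uu^\top$ and $0\preceq Q\prec I$, define
$$G(R)=I-(I+cR)^{-1},\qquad \Psi(Q)=\tfrac12\operatorname{tr}(DQ)+\tfrac1{2c}\big[\operatorname{tr}Q+\log\det(I-Q)\big].$$
Call $(\rho,Q)$ *admissible* if $0\preceq Q\preceq G(R(\rho))$. Lemma 1 below shows that, for such a pair, the problem
$$\max_{Q\preceq Q'\prec I}\ \Psi(Q')+H(\rho P_{Q'-Q})\tag{1}$$
has a largest maximizer $Q^+=Q^+(\rho,Q)$. We call $\mathsf T(\rho,Q)=\rho P_{Q^+-Q}$ the *relaxation* of the pair. It satisfies
$$Q^+=G\big(R(\mathsf T(\rho,Q))\big).\tag{2}$$

A *protocol* starts from $(\rho_0,0)$ and performs finitely many rounds. A round applies an annotation step $\rho\to\rho'$, possibly empty, and then moves to $(\mathsf T(\rho',Q),Q^+(\rho',Q))$. The cost of a protocol is the sum of the costs of its steps. If its final matrix is $Q$, its risk is
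$$E(Q)=1-\int\max_km_k\ d(\rho_0P_Q)(m).$$
Let $E^\star(\eta)$ be the infimum of the risk over protocols of cost at most $\eta$.

**Theorem 1.** *Under Assumptions 1–3,*
$$E^\star(\eta+)\le\liminf_nE_n(\eta)\le\limsup_nE_n(\eta)\le E^\star(\eta-).$$
*In particular, $E_n(\eta)\to E^\star(\eta)$ for all but countably many budgets. More precisely:*

1. *Every protocol of cost less than $\eta$ is asymptotically matched or beaten by a policy that uses one batch of decision trees per round.*
2. *For small $\theta>0$, some protocol with at most $C/\theta^2$ rounds and cost at most $\eta+\theta$ has risk at most $\liminf E_n(\eta)+\theta$. The constant $C$ depends only on the model and on $\eta$.*

*The same statements hold for the error rate on the pool, with $E(Q)$ replaced by $1-\int\max_km_k\,d\rho$ for the final law $\rho$.*

**Remark 1.** Take $r=1$ and $a_1=-a_2=\sqrt\lambda$, and set $q_u=\lambda Q$, $q_v=R/\lambda$. Equation (2) becomes $q_u=\lambda\frac{\lambda cq_v}{1+\lambda cq_v}$. A protocol with one empty round gives the system of [1].

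**Remark 2.** A policy could try to exploit correlations between samples, or search for an exceptional subset of the pool. The theorem shows that this brings no asymptotic gain. It suffices to work in a bounded number of batches and to treat each sample according to its own posterior probabilities.

## IV. Proof of the Main Theorem

The main step is a restart property: after an arbitrary adaptive history, the posterior is close in relative entropy to that of a new, non-adaptive model. We first prove it under a stability condition. We then show that an arbitrarily small fraction of extra labels enforces this condition along any policy.

The expansion around the posterior mean goes back to Thouless, Anderson and Palmer [12]. The idea that the remaining fluctuations do not depend on how the center was selected comes from Subag and from Chen, Panchenko and Subag [13]. We implement it with Talagrand's transport inequality [14]. We also use the pinning lemma [15] and the area theorem of coding theory [16].

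Below, $|\cdot|$ is the Frobenius norm, $\|\cdot\|$ is the operator norm, and $C,\kappa>0$ are constants. We write $Y=(y_i)$, $U$ for the matrix with rows $u_i^\top$, and $\Gamma=G^{-1}$.

### A. The non-adaptive model

Put $J_\rho(\Delta)=H(\rho)-H(\rho P_\Delta)$ and
$$\Phi_{\rho,Q}(\Delta)=\Psi(Q+\Delta)-\Psi(Q)-J_\rho(\Delta).$$
For a general law $\rho$, we take $D=R(\rho)+\Lambda(\rho)$ in this formula. The function $J_\rho$ is concave, with gradient $\frac12\Lambda(\rho P_\Delta)$ and bounded Hessian [17]. Uniformly in $\rho$,
$$J_\rho(\Delta)=\tfrac12\operatorname{tr}(\Lambda(\rho)\Delta)-\tfrac14\int\operatorname{tr}\big[(\Lambda(m)\Delta)^2\big]\,d\rho+o(|\Delta|^2).\tag{3}$$

We quote the finite-rank replica formula [10], [11], specialized to one Gaussian factor.

**Known result.** *Let $V\in\mathbb R^{n\times r}$ have independent, uniformly bounded rows $v_i^\top$. Suppose that $\frac1n\sum\mathbb E\,v_iv_i^\top\to D_v$, and that the average mutual information between $v_i$ and $\Delta v_i+\Delta^{1/2}z$ tends to $J(\Delta)$. Let $N\in\mathbb R^{p\times r}$ be independent of $V$, with i.i.d. rows $\mathcal N(0,\Sigma/p)$, $\Sigma\succ0$. One observes $\Theta=NV^\top$ and $\sqrt nNB^{1/2}$, $B\succeq0$, in standard Gaussian noise. Let $nf_n(B)$ be the relative entropy of the observations with respect to pure noise. Then*
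$$f_n(B)\to\max_{0\preceq\Delta\prec\Sigma}\Big\{\tfrac12\operatorname{tr}((D_v+B)\Delta)-J(\Delta)+\tfrac1{2c}\big[\operatorname{tr}(\Sigma^{-1}\Delta)+\log\det(I-\Sigma^{-1}\Delta)\big]\Big\}.\tag{4}$$

The function $f_n$ is convex, with gradient $\frac12\mathbb E\,\hat N^\top\hat N$, where $\hat N$ is the posterior mean [17].

For an admissible pair $(\rho,Q)$, take $\Sigma=I-Q$ and independent $y_i\sim m_i$, where the empirical law of the $m_i$ tends to $\rho$. Take $v_i=u_i-\bar u(m_i)+w_i$, with bounded deterministic $w_i$ such that $\frac1n\sum w_iw_i^\top\to R(\rho)-\Gamma(Q)$. The function maximized in (4) is then $\Phi_{\rho,Q}(\Delta)+\frac12\operatorname{tr}(B\Delta)$. Conditioning on an extra observation of each $y_i$ only replaces $\rho$ by the refined law.

Call $\rho$ *stable* if, with $Q=G(R(\rho))$, there is $\kappa>0$ such that $\Phi_{\rho,Q}(\Delta)\le-\kappa|\Delta|^2$ for all $\Delta$. For this $Q$ the linear term of $\Phi_{\rho,Q}$ vanishes. By (3), the set $\mathcal O$ of stable laws is therefore open for weak convergence.

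**Lemma 1.** *Let $(\rho,Q)$ be admissible.*

*(a) Problem (1) has a largest maximizer, which increases when $\rho$ is refined. Every maximizer $Q'$ satisfies $Q'=G(R(\rho P_{Q'-Q}))$.*

*(b) If $Q\preceq Q'\preceq Q^+(\rho,Q)$, then $(\rho P_{Q'-Q},Q')$ has the same largest maximizer and the same relaxation as $(\rho,Q)$.*

*(c) If $Q=G(R(\rho))$ and $Q^+(\rho\oplus h,Q)=Q+O(h)$ as $h\downarrow0$, then $\rho$ is stable.*

*(d) The map $h\mapsto\mathsf T(\rho\oplus h,Q)$ is right-continuous. For almost every $h$, the maximizer is unique and the relaxation is stable.*

*Proof.* (a) For almost every $B\succ0$, the limit in (4) is differentiable. Its maximizer $\Delta(B)$ is then unique and equals $\lim\mathbb E\,\hat N^\top\hat N$. It therefore increases with $B$ and with extra observations. As $B\to0$, it has a limit $\Delta^+$, which maximizes $\Phi=\Phi_{\rho,Q}$. Any maximizer $\Delta$ of $\Phi$ satisfies $\operatorname{tr}[B(\Delta(B)-\Delta)]\ge0$. Letting $B\to0$ in every direction gives $\Delta\preceq\Delta^+$.

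Next, $\Phi$ is the sum of a convex function with gradient $\frac12R(\rho P_\Delta)$ and a strictly concave function with gradient $-\frac12\Gamma(Q+\Delta)$. Replace the first by its tangent at a maximizer $\Delta$. The resulting minorant is also maximized at $\Delta$, and its unique maximizer is $G(R(\rho P_\Delta))-Q\succeq0$.

(b) The same function is maximized over a smaller set that contains $Q^+$.

(c) By (a), $0$ is the only maximizer of $\Phi$. Since $\Phi_{\rho\oplus h,Q}=\Phi+hJ_\rho$, the hypothesis gives $\Phi+hJ_\rho\le Ch^2$ for small $h$. Taking $h$ to be a small multiple of $J_\rho(\Delta)$ yields $\Phi\le-\kappa J_\rho^2$. For small $\Delta$, (3) also gives
$$\Phi(\Delta)\le C|\Delta|J_\rho(\Delta)-\frac{|\Delta|^2}{8c}\le C'J_\rho(\Delta)^2-\frac{|\Delta|^2}{16c}.$$
The two bounds prove the required inequality near $0$. Elsewhere it follows from compactness, since $\Phi\to-\infty$ as $\det(I-Q-\Delta)\to0$.

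(d) The matrix $Q_h=Q^+(\rho\oplus h,Q)$ increases with $h$. Its right limit is a maximizer at $h$, so it equals $Q_h$. Where the convex function $h\mapsto\max(\Phi+hJ_\rho)$ is differentiable, all maximizers have the same value of $J_\rho$. Each lies below the largest one, so they all give the same posterior law, and they coincide by (a). Finally, $Q_h$ is differentiable almost everywhere, and at such points (b) and (c) give stability. ∎

**Lemma 2.** *In the model above, let $\rho$ be stable, $Q=G(R(\rho))$, $w_i=0$ and $B=0$. Let $\nu^*$ be the posterior and $m_i^*$ its marginals for the $y_i$. Then*
$$\mathbb E|\nu^*N|^2+\tfrac1n\mathbb E|\nu^*\Theta|^2+\tfrac1n\textstyle\sum_i\mathbb E|m_i^*-m_i|^2\to0.$$

*Proof.* The first term vanishes because $\Delta^+=0$.

Multiplying $V$ by $\sqrt s$ changes $\Phi$ by at most $C|s-1||\Delta|^2$. The limit (4) thus remains $0$ for some $s>1$. The relative entropy is convex in $s$, with derivative $\frac12\mathbb E|\nu^*\Theta|^2$ at $s=1$. This handles the second term.

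Let $A$ be a random set of samples of density $\sigma$. By (4), the mutual information between $Y_A$ and the observation is $n\max(\Phi+\sigma J_\rho)+o(n)\le C\sigma^2n+o(n)$. Since the $y_i$ are independent, it dominates the sum of the individual informations over $A$. Divide by $\sigma n$, let $\sigma\to0$, and apply Pinsker's inequality. ∎

The next lemma lets a protocol imitate a scheme that uses less Gaussian information.

**Lemma 3.** *Let $0=Q_0\preceq\dots\preceq Q_L$. Let $\rho_j'$ result from an annotation step applied to $\rho'_{j-1}P_{Q_j-Q_{j-1}}$, or to $\rho_0$ if $j=0$. Assume that each $(\rho_j',Q_j)$ is admissible. Let $0\le h_0\le\dots\le h_L\le\frac12$ and $\tilde Q_j=Q^+(\rho_j'\oplus h_j,Q_j)$, and suppose that*
$$Q_j\preceq\tilde Q_{j-1}\preceq\tilde Q_j\qquad(1\le j\le L).\tag{5}$$
*Then some protocol has the successive laws $\mathsf T(\rho_j'\oplus h_j,Q_j)$. Its cost exceeds that of the given steps by at most $2\pi_0h_L$.*

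*Proof.* An annotation step may use any observations whose posterior is $m$. Indeed, drawing the tree from its conditional law given $m$ preserves the joint law of $y$, $m$ and the tree.

By induction, the law after round $j-1$ is that of an experiment consisting of $\rho'_{j-1}\oplus h_{j-1}$ and two independent Gaussian observations, of sizes $Q_j-Q_{j-1}$ and $\tilde Q_{j-1}-Q_j$. Apply the given step, ignoring the second observation and the extra labels. Then ask the expert with probability $(h_j-h_{j-1})/(1-h_{j-1})$, where $h_{-1}=0$. This produces $(\rho_j'\oplus h_j)P_{\tilde Q_{j-1}-Q_j}$. Lemma 1(b) identifies its relaxation from $\tilde Q_{j-1}$. ∎

### B. Restarting after an adaptive history

A *record* $\mathcal F$ consists of $X$, the $d_i$, independent randomness, and adaptively chosen answers, with a bounded number of answers per sample. The choice of a query adds no factor to the likelihood. The posterior is therefore
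$$\nu(Y,dM)\propto\prod_i\ell_i(y_i)\,\exp\Big(\langle X,MU^\top\rangle-\tfrac12|MU^\top|^2-\tfrac p2|M|^2\Big)dM.\tag{6}$$
Here $\ell_i$ is $d_i$ times the likelihoods of the answers on sample $i$, and it ranges over a fixed finite set. Let $m_i$ be the marginals of the $y_i$, let $\rho_n$ be their empirical law, and put $\hat M=\nu M$. All moments of $\|X\|/\sqrt n$, $|M|$ and $|\hat M|$ are bounded.

Call $\mathcal F$ *pure* if $n^{-2}\sum_{i,j}I(y_i;y_j\mid\mathcal F)\to0$. Any record becomes pure after *pinning* [15]: reveal the classes of uniformly chosen samples, whose number is uniform in $\{0,\dots,\lfloor\sqrt n\rfloor\}$. The chain rule then bounds the average by $(\log K)/\sqrt n$. Purity has three consequences.

**(P1)** For bounded $\mathcal F$-measurable functions $\phi_i$, the average $\frac1n\sum[\phi_i(y_i)-m_i(\phi_i)]$ tends to $0$ in $L^2$. This follows from Pinsker's inequality.

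**(P2)** $\mathbb E\|\operatorname{Cov}_\nu M\|\to0$, where $M$ is viewed as a vector. Indeed, given $Y$ and $\mathcal F$, the matrix $M$ has mean $XU(pI+U^\top U)^{-1}$ and covariance at most $I/p$. Moreover, $U^\top U/n\to D$ and $\|\operatorname{Cov}_\nu U\|/n\to0$ in probability, and both quantities are bounded.

**(P3)** The Bayes risk on a new sample is $\mathbb E\,E(\hat M^\top\hat M)+o(1)$. To see this, put $\mu=Ma_k$ and $\hat\mu=\hat Ma_k$. The predictive density of class $k$ relative to the standard Gaussian law is $\nu\,e^{z\cdot\mu-|\mu|^2/2}$. Its squared $L^2$ distance to $e^{z\cdot\hat\mu-|\hat\mu|^2/2}$ is
$$\nu^{\otimes2}e^{\mu\cdot\mu'}-2\nu\,e^{\mu\cdot\hat\mu}+e^{|\hat\mu|^2}.$$
This tends to $0$ in mean, by (P2) and the exponential moments of $|M|^2$.

Set
$$Q_n=G(R(\rho_n)),\quad\Sigma_n=I-Q_n,\quad\gamma_i=M^\top x_i,\quad g_i=\hat M^\top x_i-\Sigma_n\bar u(m_i).$$

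**Proposition 1.** *Let $\mathcal F$ be pure and $\mathcal K\subset\mathcal O$ compact. Let $\tau_i$ be $\mathcal F$-measurable marks in a fixed finite set. On $\{\rho_n\in\mathcal K\}$, the following hold up to errors that vanish in probability.*

*(a) Pass each $y_i$ through a finite channel determined by $\tau_i$, with outputs $S=(S_i)$. Let $\rho_n'$ be the corresponding refinement of $\rho_n$ for a single sample. Then*
$$-\tfrac1n\log\mathbb P(Y\mid\mathcal F,S)=\max_{Q'\succeq Q_n}\big\{\Psi(Q')+H(\rho_n'P_{Q'-Q_n})\big\}-\max\Psi.\tag{7}$$

*(b) We have $\hat M^\top\hat M=Q_n$. For bounded Lipschitz $\phi$,*
$$\tfrac1n\sum_i\phi(\tau_i,y_i,\gamma_i-g_i-\Sigma_nu_i)=\tfrac1n\sum_i\mathbb E_z\,\phi(\tau_i,y_i,\Sigma_n^{1/2}z).$$

*Proof. Step 1: expansion.* Fix a small $\delta>0$. Round $m_i$ to a vector $\bar m_i$ in a finite set, at distance at most $\delta$, with the same support and with nonzero entries at least $\delta^2$. The variable $\mathsf w=(\bar m_i,\tau_i)_i$ has entropy at most $C_\delta n$. Let $\Omega$ be the event that the empirical law of the $\bar m_i$ lies in a fixed compact neighborhood of $\mathcal K$ inside $\mathcal O$. For small $\delta$, it contains $\{\rho_n\in\mathcal K\}$.

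Let $\bar U$ have rows $\bar u(\bar m_i)^\top$, and put
$$V=U-\bar U,\quad N=M-\hat M,\quad\Theta=NV^\top,\quad\Sigma=(I+\bar U^\top\bar U/p)^{-1}.$$
Let $\nu_0$ be the product law of $(Y,N)$ under which $y_i\sim\bar m_i$ and the rows of $N$ are $\mathcal N(0,\Sigma/p)$. It depends only on $\mathsf w$. With $\mathcal L(X)=\langle X,\Theta\rangle-\frac12|\Theta|^2$, expanding (6) gives
$$\log\frac{d\nu}{d\nu_0}=\mathcal L(X)+\mathcal A+\mathcal E,$$
where
$$\mathcal A=\text{const}+\sum_i\Big[\log\frac{\ell_i(y_i)}{\bar m_i(y_i)}+x_i^\top\hat Mu_i\Big]+\big\langle X\bar U-p\hat M-\hat M\,\nu_0(U^\top U),\,N\big\rangle,$$
$$\mathcal E=\tfrac12\operatorname{tr}\big[N^\top N(V^\top V-\nu_0(V^\top V))\big]-\tfrac12\operatorname{tr}\big[M^\top M(U^\top U-\nu_0(U^\top U))\big].$$

*Step 2: transport.* The relative entropy of $X$ given $\mathsf w$, with respect to a standard Gaussian matrix, has mean at most
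$$H(\mathsf w)+\tfrac12\mathbb E|MU^\top|^2\le C_\delta n.$$
Talagrand's inequality [14] bounds the squared Wasserstein distance to the standard Gaussian law by twice the relative entropy. Hence there is a matrix $Z$, standard Gaussian given $\mathsf w$, with $\mathbb E|X-Z|^2\le C_\delta n$. We draw it from $(X,\mathsf w)$ with independent randomness and add it to $\mathcal F$, which does not change $\nu$.

Let $X^*=Z+\Theta'$, where $\Theta'$ is drawn from $\nu_0$ independently given $\mathsf w$. Put
$$\mathcal Z^*=\nu_0\,e^{\mathcal L(X^*)},\qquad \nu^*=e^{\mathcal L(X^*)}\nu_0/\mathcal Z^*.$$
Given $\mathsf w$, this is the posterior of Lemma 2. By compactness, that lemma holds uniformly on $\Omega$. Adding the nonnegative quantity $\mathrm{KL}(\nu^*\|\nu)$ to the left side below gives
$$\nu\Big[\log\frac{d\nu}{d\nu_0}-\mathcal L(Z)\Big]\le\langle X-Z,\nu\Theta\rangle+\langle X^*-X,\nu^*\Theta\rangle+(\nu-\nu^*)(\mathcal A+\mathcal E)-\log\mathcal Z^*.\tag{8}$$

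We take expectations on $\Omega$.

- Since $\nu N=0$, we have $|\nu\Theta|^2\le Cn\|\operatorname{Cov}_\nu M\|$. By (P2), Lemma 2 and Cauchy–Schwarz, the first two terms are $o(n)$.
- The function $\mathcal A$ is affine in the class indicators and in $N$. Its two coefficient vectors have $L^2$ norms $O(\sqrt n\log(1/\delta))$ and $O(n)$. By Lemma 2, it contributes at most $C\delta\log(1/\delta)\,n+o(n)$.
- The term $\mathcal E$ contributes at most $C\delta n+o(n)$. Under $\nu$ this follows from (P1). Under $\nu^*$ it follows because a draw from $\nu^*$ has law $\nu_0$ given $\mathsf w$.
- The quantity $\mathbb E[\log\mathcal Z^*\mid\mathsf w]$ is a relative entropy, so it is nonnegative.

*Step 3: change of measure.* Define a law on the record and on $(Y,N)$ by
$$d\mathbb P^\circ=e^{\mathcal L(Z)}\,d\nu_0\,d\mathbb P|_{\mathcal F}.$$
It is a probability law with the same marginal for $\mathsf w$, because $Z$ is standard Gaussian given $\mathsf w$ under $\mathbb P$. Under $\mathbb P^\circ$ and given $\mathsf w$, the pair $(Y,N)$ has law $\nu_0$ and $Z$ is $\Theta$ plus independent Gaussian noise. The rest of the record gives no further information on $(Y,N)$.

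The left side of (8) is $\nu\log(d\mathbb P/d\mathbb P^\circ)$. We have thus proved
$$\mathbb E\big[1_\Omega\,\mathrm{KL}\big(\mathbb P(\cdot\mid\mathsf w)\,\|\,\mathbb P^\circ(\cdot\mid\mathsf w)\big)\big]\le C\delta\log(1/\delta)\,n+o(n).\tag{9}$$
By data processing, an event of $\mathbb P^\circ(\cdot\mid\mathsf w)$-probability at most $e^{-\kappa n}$ has $\mathbb P$-probability on $\Omega$ at most $C\delta\log(1/\delta)/\kappa+o(1)$. It therefore suffices to prove the claims under $\mathbb P^\circ$ with an exponential rate independent of $\delta$, and then to let $\delta\to0$.

*Step 4: proof of (b).* Under $\mathbb P^\circ$, the matrix $N^\top N$ concentrates exponentially at $\Sigma$. Given $(\mathsf w,Y,N)$, the columns of $N^\top Z$ are independent with laws $\mathcal N(N^\top Nv_i,N^\top N)$, so Hoeffding's inequality applies. Under $\mathbb P$, we may replace $Z$ by $X$, because
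$$\nu|N^\top(X-Z)|^2\le r|X-Z|^2\|\operatorname{Cov}_\nu M\|=o(n)$$
in probability. This proves the second claim. The first follows from $M^\top M\to I$ and $\hat M^\top N\to0$.

*Step 5: proof of (a).* The expected absolute value of a log-likelihood ratio is at most the relative entropy plus $2$. By (9) and the chain rule, we may therefore replace $\mathbb P(Y\mid\mathcal F,S)$ in (7) by
$$\mathbb P^\circ(Y\mid\mathcal F,S)=\nu_0(Y\mid S)\,\mathcal Z_Y/\mathcal Z_S,\qquad\mathcal Z_S=\nu_0(e^{\mathcal L(Z)}\mid S).$$
The variable $-\log\nu_0(Y\mid S)$ is a sum of independent terms with uniformly bounded exponential moments, so it concentrates exponentially.

After integrating out $N$, the quantity $\mathcal Z_S$ is an average over $V$ of the exponential of
$$\tfrac12\operatorname{tr}\big[ZV(p\Sigma^{-1}+V^\top V)^{-1}V^\top Z^\top\big]-\tfrac p2\log\det(I+\Sigma V^\top V/p).$$
The event $\|Z\|\le C\sqrt n$ fails with exponentially small probability. On this event, the expression is $C\sqrt n$-Lipschitz in $Z$ and in $V$. Gaussian concentration thus applies to $\log\mathcal Z_S$ given $(\mathsf w,Y,S)$.

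The conditional law of $\log\mathcal Z_S$ depends only on the empirical law of $(\bar m_i,\tau_i,y_i,S_i)$. Changing $\zeta n$ of these entries changes $\log\mathcal Z_S$ by at most $C\sqrt\zeta\,n$, outside an exponentially small event. The empirical law deviates by $\zeta$ in total variation with probability at most $C_\delta e^{-2\zeta^2n}$. Hence $\frac1n\log\mathcal Z_S$ concentrates at a rate independent of $\delta$. It is uniformly integrable, and its mean is given by (4). The same holds for $\mathcal Z_Y$, and adding the three limits gives (7). ∎

If no query has been made and the marks do not use $X$, the model itself is of the form (4), with $V=U$ and $\Sigma=I$. Step 5 then gives (7) directly, with the pair $(\rho_0,0)$ in place of $(\rho_n,Q_n)$ and no stability assumption. We call this the *initial case*.

### C. The effect of one batch

Give each sample an independent uniform variable $\xi_i\in[0,1]$. Let $\mathcal F_h$ be a record enlarged by the pairs $(\xi_i,y_i)$ with $\xi_i\le h$, and suppose that each $\mathcal F_h$ is pure.

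Restrict $h$ to a countable dense set. Along a subsequence, the empirical law of $(y_i,(m_i(h))_h)$ converges in distribution, jointly with any countable family of tight variables. The limit is a random law, and all statements about it are almost sure. We write $\mathsf P$ and $\mathsf E$ for probability and expectation under it.

By (P1), $m(h)$ is the conditional law of $y$ given the variables at levels up to $h$. It is therefore a martingale under $\mathsf P$ and has right limits. Write $\rho^\circ(h)$ for its law, and $\rho(h)$ for the law of its right limit at any real $h$.

We need the area identity
$$-\tfrac1n\log\mathbb P(Y\mid\mathcal F_h)\longrightarrow\int_h^1H(\rho(s))\frac{ds}{1-s}.\tag{10}$$
To prove it, reveal the classes in the order of the $\xi_i$ and apply the chain rule. The sum of logarithmic losses has compensator $\int_h^1\sum_iH(m_i(s))\,ds/(1-s)$, and the difference has variance $O(n)$. The $m_i(s)$ are bounded martingales with $\mathbb EH(m_i(s))\le(1-s)\log K$. Riemann sums thus approximate the normalized integral in $L^1$ uniformly in $n$, which allows the passage to the limit.

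**Proposition 2.** *In the setting of Proposition 1(a), let $\mathcal F_0$ consist of $\mathcal F$, $S$ and possibly $o(n)$ further classes. Suppose that $(\rho_n,\rho_n',Q_n)$ converges jointly to $(\rho,\rho',Q)$. On $\{\rho\in\mathcal O\}$, and always in the initial case,*
$$\rho(h)=\mathsf T(\rho'\oplus h,Q)\qquad\text{for all }h\in[0,1).$$

*Proof.* Write $\mathsf T_h$ for the right side. The $o(n)$ further classes do not affect (7). Equating (7) with (10) and differentiating in $h$ gives $H(\rho(h))=H(\mathsf T_h)$ almost everywhere, hence everywhere by right-continuity.

For $w\in(0,1)^K$, consider the binary channel that outputs $1$ with probability $w_y$. Let $\iota(m)$ be its mutual information when $y\sim m$. On a random set $A$ of density $\sigma$, first observe the outputs $b_A$ of this channel, and then reveal $Y_A$.

We compute the two resulting decreases of $-\frac1n\log\mathbb P(Y\mid\cdot)$, starting from $\mathcal F_h$. By (7) and Danskin's theorem, their limits are
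$$\sigma\!\int\!\iota\,d\mathsf T_h+o(\sigma)\qquad\text{and}\qquad\sigma\!\int(H-\iota)\,d\mathsf T_h+o(\sigma).$$
The largest maximizer is the one selected here, because $\iota$ and $H$ are concave.

By Markov's inequality, a true conditional probability is at least $1/n$ times any competing one, with probability tending to $1$. Compare the conditional laws of $b_A$, and of $Y_A$ given $b_A$, with the products of their single-sample versions. By (P1) and truncation, the two decreases are at most
$$\sigma\!\int\!\iota\,d\rho^\circ(h)\qquad\text{and}\qquad\sigma\!\int(H-\iota)\,d\rho^\circ(h).$$
Let $\sigma\to0$ and take right limits in $h$. The two inequalities add up to $H(\mathsf T_h)\le H(\rho(h))$, which is an equality. Hence $\int\iota\,d\rho(h)=\int\iota\,d\mathsf T_h$.

Both laws have the same barycenter, so they give the same integral to the binary entropy of $w\cdot m$. Put $w=w_0\mathbf 1+sv$ and differentiate $j$ times at $s=0$, choosing $w_0$ where the $j$th derivative of the binary entropy is nonzero. All moments of $v\cdot m$ agree for every $v$, so the laws coincide. ∎

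### D. Achievability

Take a protocol of cost less than $\eta$. Let $Q_j$ be the matrix at the start of round $j$, and $\rho_j'$ the law after its annotation step. For any increasing sequence $h_j$, Lemma 1(a)–(b) gives (5). Choose the $h_j$ positive, small, strictly increasing, and outside the null sets of Lemma 1(d).

Lemma 3 gives a new protocol of cost less than $\eta$ and of no larger risk. Its laws are stable and its maximizers are unique. Each of its steps ends by sending a positive random fraction of the samples to the expert.

The learner follows this protocol. Suppose that $\rho_n$ converges to the current law of the protocol. Using an optimal coupling of the two laws, the learner assigns trees $\tau_i$ so that the empirical law of $(m_i,\tau_i)$ has the prescribed limit. In the first round it uses the $d_i$ instead. It runs the trees, buys the random expert labels, and pins.

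Apply Proposition 2, with the expert fraction included in the countable set. Uniqueness makes the relaxation continuous at this fraction, so $\rho^\circ=\rho$ there. The new empirical law thus converges to the next law of the protocol.

By (P1), the cost per sample converges to its prescribed value. Stopping when the budget is exhausted therefore changes nothing with probability tending to $1$. Proposition 1(b) and (P3) give the limiting risk, and the pool error is read from the final law. This proves statement 1.

### E. The converse

Fix a sequence of policies and a small rational $\theta>0$. When a sample has received a large fixed number of answers and is queried again, ask the expert and simulate all its later answers. This bounds the number of queries per sample at an extra cost of at most $\theta n$. We absorb this cost into $\eta$ and take $\eta$ rational. Assumption 3 still holds.

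*Step 1: a two-parameter limit.* Let $\mathcal F_{t,h}$ contain the data, the policy's randomness, the answers bought with the first $tn$ units of budget, one independent pinning, and the classes with $\xi_i\le h$. The policy does not see the last two items. Each $\mathcal F_{t,h}$ is pure.

As in Section IV-C, take a limit of the empirical law of $y_i$, $\gamma_i$ and, for all rational $(t,h)$, the variables $m_i$, $g_i$, $\ell_i$ and the list of queries and answers on sample $i$. Write $\rho^\circ(t,h)$ for the law of $m$ at a rational point. For real $(t,h)$, let $m(t,h)$ be the martingale limit from above in both coordinates. Let $\rho(t,h)$ be its law, $R(t,h)=R(\rho(t,h))$ and $Q(t,h)=G(R(t,h))$. These matrices are increasing and right-continuous.

Given $\mathcal F_{t,0}$, the answers received between $t$ and $t'$ take at most $e^{C(t'-t)n+C}$ values. With probability tending to $1$, they therefore raise $\log\mathbb P(Y\mid\cdot)$ by at most $C(t'-t)n+o(n)$. By (10) and Pinsker's inequality,
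$$\int_0^1\mathsf E|m(t',h)-m(t,h)|^2\,dh\le C|t'-t|.\tag{11}$$
This is first obtained for rational times and right limits in $h$ alone. It shows that these limits agree with the joint ones, and it then extends to real times.

Given $M$ and a record, the $y_i$ are independent by (6). Hence, under $\mathsf P$, given $\gamma$ and the variables up to a rational point, the law of $y$ is
$$k\longmapsto\text{const}\cdot\ell(k)\exp\big(a_k\cdot\gamma-\tfrac12|a_k|^2\big).\tag{12}$$

*Step 2: stability along the policy.* Call $(t,h)$ *good* if some admissible pair $(\rho,Q)$ satisfies
$$\rho(t,h')=\mathsf T\Big(\rho\oplus\frac{h'-h}{1-h},\,Q\Big)\qquad\text{for all }h'\in[h,1).\tag{13}$$
By Lemma 1(b), one may then use the pair $(\rho(t,h),Q(t,h))$, and every $(t,h')$ with $h'\ge h$ is good. The point $(0,0)$ is good by the initial case.

The good set is closed. Indeed, let good points $(t_j,h_j)$ tend to $(t,h)$, and extract a subsequence along which their pairs converge. By (11) and the uniqueness in Lemma 1(d), equation (13) passes to the limit for almost every $h'$. Right-continuity gives it for all $h'$.

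If $\rho(t,h)$ is stable, then $\rho^\circ$ is stable at rational points slightly above $(t,h)$. These points are good by Proposition 2, so $(t,h)$ is good.

We now show that every $(t_*,0)$ is good. For small $\zeta>0$, consider
$$\{(t,h)\text{ good}:\ t\le t_*,\ h\le\zeta\operatorname{tr}Q(t,h)\}.$$
This set contains $(0,0)$, and it is compact because $\operatorname{tr}Q$ is upper semicontinuous. Take a point of it that maximizes $t+h$.

If $\rho(t,h)$ were not stable, Lemma 1(c) would give $h'>h$ with
$$\operatorname{tr}Q(t,h')-\operatorname{tr}Q(t,h)\ge(h'-h)/\zeta,$$
which contradicts maximality. So $\rho(t,h)$ is stable. If $t<t_*$, then $\rho(t',h)$ is stable for $t'$ slightly above $t$, which again contradicts maximality. Hence $(t_*,h)$ is good for some $h\le\zeta r$. Letting $\zeta\to0$ proves the claim.

Thus every point is good. By Lemma 1(d), for each $t$, the law $\rho(t,h)$ is stable for almost every $h$.

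*Step 3: the passage between two stable points.* Let $t<t'$ and $h$ be rational, with $\rho^\circ(t,h)$ and $\rho^\circ(t',h)$ stable. By Proposition 2, they equal $\rho=\rho(t,h)$ and $\rho'=\rho(t',h)$. Let $Q,Q'$ be their matrices, and put $\Sigma=I-Q$, $\Sigma'=I-Q'$ and $\Delta=Q'-Q$. We claim that $\rho'$ results from $\rho P_\Delta$ by an annotation step whose cost is the limiting amount spent between the two times.

Let $\mathcal H=(m,g,\ell)$ be the variables at the first point. Let $\mathcal H'$ also contain $m'$, $g'$ and the list $\omega$ of intervening queries and answers. Apply Proposition 1(b), with rounded continuous functions of these variables as marks. We obtain
$$\gamma\mid\mathcal H,y\sim\mathcal N(g+\Sigma u,\Sigma),\qquad\gamma\mid\mathcal H',y\sim\mathcal N(g'+\Sigma'u,\Sigma').\tag{14}$$
The tower property for characteristic functions gives
$$g'-g\mid\mathcal H,y\sim\mathcal N(\Delta u,\Delta).$$
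The posterior given $(\mathcal H,g')$ therefore has law $\rho P_\Delta$. Comparing (14) with (12) gives
$$m'_k\propto\ell'(k)\exp\big(a_k\cdot g'-\tfrac12a_k^\top Q'a_k\big).$$
Hence $m'$ is the posterior given $(\mathcal H,g',\omega)$.

It remains to show that a randomized decision tree generates $\omega$. Fix a list $o=(\alpha_1,b_1,\dots,\alpha_s,b_s)$, a class $k$ and a bounded continuous function $\varphi$. For each sample whose list starts with $(\alpha_1,b_1,\dots,\alpha_s)$, consider
$$\varphi(\mathcal H_i,\gamma_i)\,1\{y_i=k,\ \text{the }s\text{th answer is }b_s\}.$$
Center this variable conditionally on $M$ and on all that is known when that query is made. The resulting terms are uncorrelated, because the later of two remains centered when the class of the earlier sample is also given. Their average thus tends to $0$. With Bayes' rule, this gives
$$\mathsf P(\omega\text{ starts with }o\mid\mathcal H,\gamma,y=k)=\vartheta\prod_{j\le s}W_{\alpha_j}(b_j\mid k),\tag{15}$$
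where $\vartheta$ depends neither on $k$ nor on $b_s$.

By (14), $\omega$ and $\gamma$ are independent given $(\mathcal H,g',y)$. The law of $g'$ given $(\mathcal H,\gamma,y)$ does not depend on $y$. It is a nondegenerate Gaussian law on $g+\operatorname{range}\Delta$, with fixed covariance and with mean $g+\Delta\Sigma^{-1}(\gamma-g)$. This mean ranges over the whole affine space, and Gaussian convolution is injective. Thus (15) also holds with $g'$ in place of $\gamma$.

The ratios of successive factors $\vartheta$ are then probabilities of asking each annotator next, and they do not depend on $y$. This proves the claim.

*Step 4: a few extra labels give a lead.* By Assumption 3 and Markov's inequality, each confusable pair remains possible for a positive fraction of the samples. These samples can be taken to have at most $C$ answers and to satisfy $|\gamma|\le C$. Let $\Pi$ be the orthogonal projection onto the span of the $a_k-a_l$ over confusable pairs. By (12), for small $\theta$,
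$$\Lambda(\rho(t,\theta))\succeq\kappa\Pi\qquad(t\le\eta),$$
with $\kappa$ deterministic and independent of $\theta$. All increments of $\bar u(m)$ lie in the range of $\Pi$.

Let $t<t'\le\eta$. By (11), some $h\in[2\theta,3\theta]$ satisfies $R(t',h)-R(t,h)\preceq C(t'-t)\theta^{-1}\Pi$. By (13), we also have $R(t',h)\succeq R(t',\theta)+\kappa\theta\Pi$. Therefore
$$Q(t',\theta)\preceq Q(t,3\theta)\qquad\text{whenever }t'-t\le\kappa\theta^2/C.\tag{16}$$

*Step 5: conclusion.* Choose a rational grid $0=t_1<\dots<t_L=\eta$ with this mesh, so that $L=O(\theta^{-2})$. By Step 2, Fubini's theorem and the openness of $\mathcal O$, there is a deterministic rational $h<\theta$ for which all $\rho^\circ(t_j,h)$ are stable, with probability as close to $1$ as we wish.

On this event, set
$$Q_0=0,\quad\rho_0'=\rho_0\oplus h,\qquad Q_j=Q(t_j,h),\quad\rho_j'=\rho(t_j,h).$$
By the initial case and Step 3, these form a sequence as in Lemma 3, of cost at most $\eta+\pi_0\theta$. Take all $h_j$ equal to $(3\theta-h)/(1-h)$. Equation (13) gives $\tilde Q_0=Q(0,3\theta)$ and $\tilde Q_j=Q(t_j,3\theta)$, so (16) gives (5).

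Lemma 3 now provides a protocol with $O(\theta^{-2})$ rounds, cost at most $\eta+C\theta$ and final law $\rho(\eta,3\theta)$. Its risk is at most $E(Q(\eta,h))$. By Proposition 1(b) and (P3), the latter quantity is, on this event, the limiting Bayes risk given $\mathcal F_{\eta,h}$. That record contains everything the learner knows.

The same comparison holds for the pool error, since $\max_km_k$ is convex. Taking expectations and rescaling $\theta$ proves statement 2, and with it Theorem 1. ∎

## V. Applications

### A. What an uncertain label is worth

Consider the model of Remark 1, with balanced classes and no initial labels. Annotator $\alpha$ is correct with probability $(1+\varepsilon_\alpha)/2$. Put
$$\bar\varepsilon^2=\eta\max_\alpha\frac{\varepsilon_\alpha^2}{\pi_\alpha},\qquad F(q)=\mathbb E\tanh(q+\sqrt q\,z).$$
For random labeling, [1] gives the approximation $q_v\simeq F(q_u)+\bar\varepsilon^2(1-F(q_u))$. At small budgets, optimal labeling removes the discount $1-F(q_u)$.

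**Corollary 1.** *Write $E^\star(\eta)=\mathcal Q(\sqrt{q_u})$, where $\mathcal Q$ is the Gaussian tail function, and define $q_v$ as in Remark 1. Then*
$$q_v\le F(q_u)+\bar\varepsilon^2,$$
*and $q_v=F(q_u)+(1-o(1))\bar\varepsilon^2$ as $\eta\to0$.*

*Proof.* Code the classes by $\pm1$. At posterior mean $x$, one answer of reliability $\varepsilon$ raises the mean of $x^2$ by
$$w(x)=\frac{\varepsilon^2(1-x^2)^2}{1-\varepsilon^2x^2}\le\varepsilon^2.$$
Along a protocol, consider the expected value of $x^2$ that the remaining Gaussian observations would give without any further query. It starts at $F(q_u)$, ends with mean $q_v$, and is preserved in mean by relaxations. An answer commutes with later Gaussian observations, so it raises this value by at most $\varepsilon^2$ in mean. This proves the inequality.

Since $F$ is concave [18], the function
$$q\mapsto\frac{q}{c\lambda(\lambda-q)}-F(q),$$
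whose value at $q_u$ is $q_v-F(q_u)$, is strictly convex. It increases beyond its largest zero $q_0$, and an empty round reaches $q_0$.

In a second round, send to the best annotator the fraction $\eta/\pi_\alpha$ of the samples with the smallest $|x|$. As $\eta\to0$, the inequality forces the final overlap to tend to $q_0$. On the selected samples, the posterior mean computed without the answer then tends to $0$. Each query thus gains $w(0)-o(1)=\varepsilon_\alpha^2-o(1)$. ∎

### B. A critical budget

With many classes, even the best adaptive learner meets a discontinuity. Take $K$ balanced classes, no initial labels, and $a_k=\sqrt\lambda(e_k-\mathbf 1/K)$, viewed in dimension $K-1$.

**Corollary 2.** *Let $K$ be large enough, depending on $c$, and fix any set of annotators. There is $\lambda_c>0$ such that, for $\lambda$ slightly below $\lambda_c$, the function $E^\star$ jumps at a budget $\eta_c>0$. As $\lambda\uparrow\lambda_c$, we have $\eta_c\to0$ while the size of the jump stays bounded away from $0$.*

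*Proof.* Write $\Phi_\lambda=\Phi_{\rho_0,0}$. It increases strictly with $\lambda$ at every $Q\ne0$, and it is nonpositive for small $\lambda$. Let $\lambda_c$ be the largest value for which it is nonpositive. Since
$$\Phi_\lambda(qI)\ge\frac{K-1}2\Big[\frac{\lambda q}K+\frac{q+\log(1-q)}c\Big]-\log K,$$
we have $\lambda_c<K/(2\sqrt c)$ for large $K$.

By (3), the quadratic part of $\Phi_\lambda$ is $\frac14(\lambda^2/K^2-1/c)|Q|^2$. Hence $\Phi_\lambda\le-\kappa|Q|^2$ on a fixed ball $|Q|\le r_0$, for all $\lambda$ near $\lambda_c$. By compactness, $\Phi_{\lambda_c}$ has a zero $Q^*$ outside this ball.

Along a protocol, relaxations do not decrease $\Psi(Q)+H(\rho)$, and a query removes at most $\log K$ of entropy. The final law refines $\rho_0P_Q$. A protocol of cost $\eta$ therefore ends with $\Phi_\lambda(Q)\ge-C\eta$, so either $|Q|\le C\sqrt\eta$ or $|Q|>r_0$. Let $\eta_c$ be the infimum of the costs for which the second case occurs. It is positive for $\lambda<\lambda_c$, because $\Phi_\lambda<0$ away from $0$.

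Sending a small fraction $h$ of the samples to the expert adds $hJ_{\rho_0}$ to $\Phi_\lambda$. The result is at most $Ch^2$ on the ball, and at least $\kappa h$ at $Q^*$ once $\lambda$ is close to $\lambda_c$. Hence $\eta_c\to0$. Finally, $E(Q)\to1-1/K$ as $Q\to0$, whereas $E(Q)\le1-1/K-\kappa$ for $|Q|\ge r_0$. ∎

## VI. Concluding Remarks

Adaptive labeling of a large Gaussian mixture reduces to a decision problem for one sample. The rest of the pool acts on that sample through a Gaussian observation whose size is set by (1). This rule also determines when the posterior jumps between fixed points.

Two limits remain. The theorem gives only one-sided values at the budgets where $E^\star$ jumps. Also, the optimal policy uses exact posterior probabilities, and we make no claim that these can be computed in polynomial time. With many classes, a computational gap is expected even without labels [9].
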